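# A Short Completeness Proof for Possibilistic Refutation under Partial Inconsistency

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lang, Dubois and Prade showed that refutation is sound and complete for their inconsistency-tolerant semantics of possibilistic logic. Their result has two parts. Entailment from a finite knowledge base reduces to an inconsistency degree, and resolution computes this degree for necessity-valued first-order formulas and for propositional clauses with both kinds of weights. A short proof of both parts is given. The first follows by moving the models of the query onto the absurd interpretation. The second follows from a single possibility distribution, determined by the base and its best ground refutation. The resolution argument covers every finite first-order base, without built-in equality, whose possibility-valued formulas are ground clauses. This class contains both of the original cases.

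## 1 INTRODUCTION

In possibilistic logic a classical formula carries a lower bound on either its necessity or its possibility. Lang, Dubois and Prade (1991), hereafter LDP, interpret such bounds over the classical interpretations together with an absurd one, so that a knowledge base may be inconsistent to a degree. Their main result is the soundness and completeness of refutation for this semantics (their Propositions 2 to 5, with the corollaries).

The original proof has several independent pieces. The reduction of entailment to inconsistency is proved in an annex, in four cases and with two auxiliary distributions. Completeness for necessity-valued formulas is quoted from Dubois, Lang and Prade (1989), where it is reduced to classical completeness by taking level cuts. Jain and Basu (2026) also use level cuts, for necessity weights over a paraconsistent logic. For propositional clauses with both kinds of weights, LDP appeal to an analysis of minimal inconsistent subsets. One step is left implicit there: a classical refutation may use a possibility-valued clause twice, and its weight is then zero.

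The closest later work is that of Hollunder (1994), who characterizes entailment with both kinds of weights by classical entailment from cuts. His completeness proof for possibility weights invokes the reduction proved in LDP's annex, and it does not produce resolution refutations. A general account of the logic is given by Dubois, Lang and Prade (1994); the comparisons made here concern the proofs in the papers cited before it.

The proof below replaces the four cases of the annex by one identity. It replaces the two completeness arguments by one construction, which also settles the implicit step. It uses no minimal inconsistent subsets and assumes no theorem of possibilistic logic. From classical logic it takes Skolem clausal form, most general unifiers and the soundness of a resolution step. The part of classical completeness that is needed is proved in a few lines.

Section 2 recalls the semantics and places all weights on one scale. Section 3 contains the proofs and an example.

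## 2 LANGUAGE AND SEMANTICS ON A SINGLE SCALE

### 2.1 LANGUAGE

The classical language is propositional or first-order, with a finite signature and no built-in equality. A *possibilistic formula* is a pair $(\varphi\ w)$, where $\varphi$ is a closed formula and the *valuation* $w$ is either $(\Pi\ \beta)$ with $\beta\in[0,1]$ or $(N\ \alpha)$ with $\alpha\in(0,1]$. A *knowledge base* is a finite set of such pairs.

Valuations of the same kind are ordered by their numbers, and possibility valuations lie below necessity valuations. We may therefore identify this ordered set with $[0,2]$:

$$(\Pi\ \beta)=\beta,\qquad (N\ \alpha)=1+\alpha .$$

A formula is possibility-valued if $w\le 1$ and necessity-valued if $w>1$. Complete certainty, $(N\ 1)$, is the number $2$.

### 2.2 SEMANTICS WITH PARTIAL INCONSISTENCY

Let $\Omega$ be the set of classical interpretations. (In the first-order case, take domains inside a fixed infinite set, and identify Herbrand interpretations with isomorphic copies.) Let $\Omega_\bot=\Omega\cup\{\omega_\bot\}$, where the absurd interpretation $\omega_\bot$ satisfies every formula. Write $[\varphi]$ for the set of models of $\varphi$ in $\Omega_\bot$. In particular $[\bot]=\{\omega_\bot\}$.

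A *distribution* is a map $\pi:\Omega_\bot\to[0,1]$ that takes the value $1$. For $A\subseteq\Omega_\bot$ put

$$\Pi(A)=\sup_{\omega\in A}\pi(\omega),\qquad N(A)=1-\Pi(\Omega_\bot\setminus A),$$

with $\sup\emptyset=0$. Formulas stand for their sets of models in these expressions. The two measures are LDP's $\hat\Pi$ and $\hat N$. On our scale, their definition of satisfaction reads as follows:

- for $w\le1$, $\ \pi\models(\varphi\ w)$ iff $\Pi(\varphi)\ge w$;
- for $w>1$, $\ \pi\models(\varphi\ w)$ iff $N(\varphi)\ge w-1$, that is, iff $\pi\le 2-w$ outside $[\varphi]$.

A *model* of a base $\mathcal F$ is a distribution satisfying all its members. The distribution concentrated on $\omega_\bot$ is always one. We write $\mathcal F\models(\varphi\ w)$ if every model of $\mathcal F$ satisfies $(\varphi\ w)$.

Now put

$$g_\pi(A)=\Pi(A)+N(A).$$

This function is monotone in $A$. It is twice the familiar average of possibility and necessity, which Liu and Liu (2002) call credibility. Since $\pi$ takes the value $1$, either $N(A)=0$ or $\Pi(A)=1$. Hence, for both kinds of valuation,

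$$\pi\models(\varphi\ w)\iff g_\pi(\varphi)\ge w .$$

The greatest $w$ such that $\mathcal F\models(\varphi\ w)$ is therefore

$$\mathrm{Val}(\mathcal F,\varphi)=\inf\{g_\pi(\varphi):\pi\models\mathcal F\}.\tag{1}$$

LDP define the *inconsistency degree* of $\mathcal F$ as $(\Pi\ \inf\Pi(\bot))$ if some model has $N(\bot)=0$, and as $(N\ \inf N(\bot))$ otherwise. Both infima range over the models of $\mathcal F$. (The second is attained, because the pointwise supremum of all models is a model.) In the first case some model has $g_\pi(\bot)\le1$, and every model has $\Pi(\bot)=\min(1,g_\pi(\bot))$. In the second, every model has $g_\pi(\bot)=1+N(\bot)$. So in both cases

$$\mathrm{Incons}(\mathcal F)=\inf\{g_\pi(\bot):\pi\models\mathcal F\}.\tag{2}$$

### 2.3 IMAGES OF DISTRIBUTIONS

Let $f$ map $\Omega_\bot$ into itself, or into the corresponding set for another language. The *image* of $\pi$ under $f$, in the sense of Zadeh's (1975) extension principle, is

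$$\pi^f(\omega')=\sup\{\pi(\omega):f(\omega)=\omega'\}.$$

It takes the value $1$, and its supremum on a set $A$ is $\Pi(f^{-1}A)$. Inverse images commute with complements, so

$$g_{\pi^f}(A)=g_\pi(f^{-1}A).\tag{3}$$

## 3 DEDUCTION BY REFUTATION

### 3.1 CLAUSAL FORM

A *clause* is a finite set of literals, read as their universally closed disjunction. It is *ground* if it has no variables. The empty clause is $\bot$, and $\neg l$ denotes the complement of a literal $l$.

Call a base *admissible* if all its possibility-valued formulas are ground clauses. Necessity-valued first-order bases (LDP's LP1) are admissible. So are bases of propositional clauses with both kinds of weights (their propositional CLP2).

The *clausal form* $\mathcal C$ of an admissible base $\mathcal F$ retains the possibility-valued clauses. It replaces each necessity-valued $(\varphi\ w)$ by the pairs $(c\ w)$, where $c$ ranges over a Skolem clausal form of $\varphi$. Each formula receives its own new Skolem symbols, and a constant is added to a first-order language that has none. We use the two standard properties of this transformation:

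(a) the clauses of $\varphi$ jointly entail $\varphi$;

(b) each $\omega\in\Omega$ has an expansion $e(\omega)$ to the new symbols that satisfies the clauses of every transformed formula true in $\omega$.

**Proposition 1** (*clausal form*). If $\mathcal F$ is admissible, then $\mathrm{Incons}(\mathcal C)=\mathrm{Incons}(\mathcal F)$.

*Proof.* Let $\rho$ be the map that forgets the new symbols, and let both $e$ and $\rho$ fix $\omega_\bot$. Neither map sends a classical interpretation to $\omega_\bot$, so by (3) both preserve $g(\bot)$. Both also preserve the value of $g$ on each retained clause.

If $\pi\models\mathcal F$, then $\pi^e\models\mathcal C$, because (b) gives $e^{-1}[c]\supseteq[\varphi]$ for each clause $c$ of $\varphi$. Conversely, let $\pi\models\mathcal C$, and let $\omega$ falsify a necessity-valued $(\varphi\ w)\in\mathcal F$. By (a), every expansion of $\omega$ falsifies a clause of $\varphi$, so $\pi^\rho(\omega)\le2-w$. Thus $\pi^\rho\models\mathcal F$, and (2) gives the result. ∎

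### 3.2 THE RESOLUTION RULE

Resolvents are those of Robinson (1965). Rename the variables of $c_1$ and $c_2$ apart, and choose nonempty $L\subseteq c_1$ and $M\subseteq c_2$ such that $L\cup\neg M$ has a most general unifier $\sigma$. The resolvent is $c=((c_1\setminus L)\cup(c_2\setminus M))\sigma$, and it satisfies $[c_1]\cap[c_2]\subseteq[c]$.

On the scale $[0,2]$, the possibilistic rule of Dubois and Prade (1990) used by LDP becomes

$$\frac{(c_1\ u)\qquad(c_2\ v)}{(c\ \ u*v)},\qquad u*v=\begin{cases}\min(u,v)&\text{if }u+v>2,\\ 0&\text{otherwise.}\end{cases}\tag{R}$$

Indeed, two necessity valuations give their minimum, and two possibility valuations give $0$. The pair $(N\ \alpha)$, $(\Pi\ \beta)$ gives $(\Pi\ \beta)$ if $\alpha+\beta>1$, and $0$ otherwise. Up to scaling, $*$ is the nilpotent minimum of Fodor (1995).

Let $\mathrm{Ref}(\mathcal C)$ be the greatest $w$ such that $(\bot\ w)$ is derivable from $\mathcal C$ in zero or more steps of (R), or $0$ if there is no such $w$. The maximum exists whenever $\mathcal C$ has finitely many weights, since (R) creates no new weight except $0$.

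**Proposition 2** (*soundness*). A distribution satisfying the premises of (R) satisfies its conclusion. Consequently $\mathrm{Ref}(\mathcal C)\le\mathrm{Incons}(\mathcal C)$.

*Proof.* We may assume $u\ge v$ and $u+v>2$. Then $u>1$, so $\pi\le2-u$ outside $[c_1]$. If $v>1$, then $\pi\le2-v$ outside $[c_1]\cap[c_2]$, hence outside $[c]$. If $v\le1$, then $v\le\Pi(c_2)\le\max(\Pi(c),2-u)$, and $2-u<v$ forces $\Pi(c)\ge v$. The last assertion follows by induction on derivations and (2). ∎

### 3.3 COMPLETENESS OF REFUTATION

The first result does not require admissibility. Its proof moves weight from one interpretation to another, as Lewis's (1976) imaging does for probabilities.

**Proposition 3** (*entailment as inconsistency*). Let $\mathcal F$ be any knowledge base, let $\varphi$ be a closed formula, and put $\mathcal F'=\mathcal F\cup\{(\neg\varphi\ (N\ 1))\}$. Then

$$\mathrm{Val}(\mathcal F,\varphi)=\mathrm{Incons}(\mathcal F').$$

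Equivalently, $\mathcal F\models(\varphi\ w)$ iff $\mathrm{Incons}(\mathcal F')\ge w$.

*Proof.* Let $f$ send all of $[\varphi]$ to $\omega_\bot$ and fix every other interpretation. Then $f^{-1}[\psi]=[\psi\vee\varphi]$ for every $\psi$, so (3) gives

$$g_{\pi^f}(\psi)=g_\pi(\psi\vee\varphi).$$

The right side is at least $g_\pi(\psi)$. It equals $2$ when $\psi=\neg\varphi$, and it equals $g_\pi(\varphi)$ when $\psi=\bot$. So each model $\pi$ of $\mathcal F$ yields a model $\pi^f$ of $\mathcal F'$ with $g_{\pi^f}(\bot)=g_\pi(\varphi)$.

Every model $\pi$ of $\mathcal F'$ arises in this way: it satisfies $\mathcal F$ and vanishes on the classical models of $\varphi$, so $\pi^f=\pi$. The infimum (1) for $\mathcal F$ and the infimum (2) for $\mathcal F'$ thus range over the same set of numbers. ∎

For resolution we need one classical lemma. It is Robinson's (1965) construction of a model, started from a partial assignment. Its use below to find unit clauses is a special case of Lee's (1967) consequence-finding theorem. A partial truth assignment *falsifies* a ground clause if it makes every literal of the clause false.

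**Lemma.** Let $T$ be a set of ground clauses closed under resolution. A partial assignment that falsifies no clause of $T$ extends to a total assignment satisfying $T$.

*Proof.* Enumerate the unassigned ground atoms and give them values in turn, without falsifying any clause of $T$. If this were impossible at an atom $p$, the two values of $p$ would falsify clauses $c_1\ni p$ and $c_2\ni\neg p$ of $T$. Their resolvent $(c_1\setminus\{p\})\cup(c_2\setminus\{\neg p\})$ belongs to $T$ and would already be falsified, a contradiction. Since clauses are finite, the resulting total assignment falsifies none of them. ∎

**Proposition 4** (*soundness and completeness of resolution*). If $\mathcal F$ is admissible and $\mathcal C$ is its clausal form, then $\mathrm{Ref}(\mathcal C)=\mathrm{Incons}(\mathcal F)$.

*Proof.* Let $\mathcal G$ consist of the ground instances of the clauses of $\mathcal C$, with their weights, and put $r=\mathrm{Ref}(\mathcal G)$.

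Derivations from $\mathcal G$ lift to $\mathcal C$ with the same weights, by the usual argument. Given ground instances of $c_1$ and $c_2$ resolved on $l$, take for $L$ and $M$ all the literals instantiated to $l$ and to $\neg l$ respectively. The instantiation factors through the most general unifier, so the ground resolvent is an instance of a resolvent of $c_1$ and $c_2$. Together with Proposition 2, this gives

$$r\le\mathrm{Ref}(\mathcal C)\le\mathrm{Incons}(\mathcal C).$$

By (2) and Proposition 1, it remains to find a model of $\mathcal C$ with $g_\pi(\bot)\le r$. Define

$$\pi(\omega_\bot)=\min(1,r),\qquad \pi(\omega)=\min\bigl(\{1\}\cup\{2-w:(c\ w)\in\mathcal C,\ \omega\not\models c\}\bigr)\quad(\omega\in\Omega).$$

On $\Omega$ this is the fuzzy set of models of Dubois, Lang and Prade (1989). It meets every necessity constraint by definition.

For $t\ge1$, let $T_t$ be the set of clauses derivable from $\mathcal G$ with some weight greater than $t$. This set is closed under resolution, since $*$ is the minimum on $(1,2]$. A total assignment satisfying $T_t$, read as a Herbrand interpretation $\omega$, satisfies every clause of $\mathcal C$ of weight greater than $t$. For such an $\omega$,

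$$\pi(\omega)\ge2-t.\tag{4}$$

*(i) Normalization and the value of $\bot$.* Take $t=\max(1,r)$. Then $\bot\notin T_t$, so the Lemma applies to the empty assignment and gives $\omega_0\in\Omega$ with $\pi(\omega_0)\ge2-\max(1,r)$. Thus $\pi$ takes the value $1$ at $\omega_\bot$ or at $\omega_0$, and

$$g_\pi(\bot)\le\pi(\omega_\bot)+1-\pi(\omega_0)\le\min(1,r)+\max(1,r)-1=r .$$

*(ii) The possibility constraints.* Let $(c\ w)\in\mathcal C$ with $w\le1$. If $w\le r$, then $\Pi(c)\ge\pi(\omega_\bot)\ge w$. Suppose $w>r$ and take $t=2-w$. Then $t\ge1>r$, so again $\bot\notin T_t$.

There is a literal $l\in c$ with $\{\neg l\}\notin T_t$. Otherwise we could resolve the ground clause $c$ with these unit clauses one after another, removing one literal at each step. Each unit has a weight $u>2-w\ge w$, so $u*w=w$. We would derive $(\bot\ w)$ from $\mathcal G$, contrary to $w>r$.

The partial assignment that only makes $l$ true falsifies just the clauses $\bot$ and $\{\neg l\}$, and neither is in $T_t$. The Lemma extends it to a model $\omega$ of $T_t$. Then $\omega\models c$, and (4) gives $\Pi(c)\ge\pi(\omega)\ge w$.

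Hence $\pi\models\mathcal C$ and $g_\pi(\bot)\le r$. ∎

**Corollary.** Let $\mathcal F$ be admissible, let $\varphi$ be any closed formula, and let $\mathcal C'$ be the clausal form of $\mathcal F\cup\{(\neg\varphi\ (N\ 1))\}$. Then $\mathrm{Ref}(\mathcal C')=\mathrm{Val}(\mathcal F,\varphi)$.

*Proof.* Adding a necessity-valued formula preserves admissibility. Apply Propositions 3 and 4. ∎

Propositions 2 and 3 give LDP's results with the same numbers. Proposition 4 and the Corollary contain their Propositions 4 and 5 and both corollaries.

*N.B.* The groundness of possibility-valued clauses is needed in step (ii), and LDP's counterexample shows that it cannot simply be dropped. For $\beta>0$, the base $\{(p(x)\ (\Pi\ \beta)),\ (\neg p(a)\vee\neg p(b)\ (N\ 1))\}$ has inconsistency degree $(\Pi\ \beta)$. Yet every refutation uses the first clause twice and has weight $0$.

### 3.4 ILLUSTRATIVE EXAMPLE

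Consider the following base.

| | Clause | Valuation | On $[0,2]$ |
|---|---|---|---|
| $C_1$ | $\neg p\vee s$ | $(N\ 0.6)$ | 1.6 |
| $C_2$ | $\neg p\vee\neg s$ | $(N\ 0.5)$ | 1.5 |
| $C_3$ | $\neg q$ | $(N\ 0.2)$ | 1.2 |
| $C_4$ | $p\vee q$ | $(\Pi\ 0.7)$ | 0.7 |
| $C_5$ | $p$ | $(\Pi\ 0.6)$ | 0.6 |

Resolving $C_5$ with $C_1$ and with $C_2$ gives $(s\ 0.6)$ and $(\neg s\ 0.6)$, and then only $(\bot\ 0)$. An arbitrary classical refutation is therefore not enough. The order used in step (ii) first derives the unit $(\neg p\ 1.5)$ from $C_1$ and $C_2$. It then uses $C_5$ once and obtains $(\bot\ 0.6)$.

With $r=0.6$, the distribution of Proposition 4 is:

| Interpretations | $\neg p\wedge\neg q$ | $\neg p\wedge q$ | $p\wedge s$ | $p\wedge\neg s$ | $\omega_\bot$ |
|---|---|---|---|---|---|
| $\pi$ | 1 | 0.8 | 0.5 | 0.4 | 0.6 |

The absurd interpretation meets the constraint $C_5$. For $C_4$ the threshold is $t=1.3$. The set $T_t$ contains $\{\neg p\}$ but not $\{\neg q\}$, so the Lemma is started from $q$ and gives a model of $p\vee q$ of possibility $0.8$. Thus $\pi$ satisfies the base and $g_\pi(\bot)=0.6$, which certifies that the refutation is optimal.

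## CONCLUSION

Once the valuations are placed on one scale, the theorem of Lang, Dubois and Prade rests on two constructions. Sending the models of a query to the absurd interpretation turns the value of the query into the value of the contradiction, for any base. When the possibility-valued formulas are ground clauses, the best ground refutation determines a model that proves it optimal. In this model each possibility constraint is met either by the absurd interpretation or by a classical interpretation built from a single literal.

### References

D. Dubois, J. Lang, and H. Prade (1989). Automated reasoning using possibilistic logic: semantics, belief revision and variable certainty weights. *5th Workshop on Uncertainty in Artificial Intelligence*, 81-87. arXiv:1304.1500.

D. Dubois, J. Lang, and H. Prade (1994). Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, Vol. 3, 439-513. Oxford University Press.

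D. Dubois and H. Prade (1990). Resolution principles in possibilistic logic. *Int. J. of Approximate Reasoning* 4:1-21.

J. Fodor (1995). Contrapositive symmetry of fuzzy implications. *Fuzzy Sets and Systems* 69:141-156.

B. Hollunder (1994). An alternative proof method for possibilistic logic and its application to terminological logics. *10th Conf. on Uncertainty in Artificial Intelligence*. arXiv:1302.6819.

E. Jain and S.S. Basu (2026). Possibilistic logic over a logic of formal inconsistency. arXiv:2609.11491.

J. Lang, D. Dubois, and H. Prade (1991). A logic of graded possibility and certainty coping with partial inconsistency. *7th Conf. on Uncertainty in Artificial Intelligence*. arXiv:1303.5727.

R.C.T. Lee (1967). *A Completeness Theorem and a Computer Program for Finding Theorems Derivable from Given Axioms*. PhD Thesis, University of California, Berkeley.

D. Lewis (1976). Probabilities of conditionals and conditional probabilities. *Philosophical Review* 85:297-315.

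B. Liu and Y.-K. Liu (2002). Expected value of fuzzy variable and fuzzy expected value models. *IEEE Trans. on Fuzzy Systems* 10:445-450.

J.A. Robinson (1965). A machine-oriented logic based on the resolution principle. *J. of the ACM* 12:23-41.

L.A. Zadeh (1975). The concept of a linguistic variable and its application to approximate reasoning, I. *Information Sciences* 8:199-249.
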